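\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Sparsest Network Reconstruction from Intrinsic Noise Is Undecidable Without a Bound on the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether fewest links can replace minimal order as the rule that selects a network from its output spectral density. We consider stable, continuous-time linear systems of unknown topology, with one independent noise input for each manifest variable. If the order is bounded, the least number of links that explains a spectral density is computable. We show that without such a bound it is not. There is a fixed, feedback-free graph for which no algorithm decides whether a given network on this graph shares its spectral density with a network that has fewer links. The given network is minimum phase, has integer coefficients and has a single, noise-free latent state. The result persists if the competing networks must have stable link dynamics. It is sharp in that a feedback-free network without latent states never has a sparser explanation.

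The proof turns any polynomial equation into a network whose sparser explanations encode the integer solutions. Consequently, the order needed to save one link has no computable bound, and the gain of one link can range, over the sparser explanations, through any prescribed recursively enumerable set of integers.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a network cannot be perturbed, its structure has to be inferred from the fluctuations that it produces by itself. For linear dynamics and Gaussian noise, these reveal the output spectral density and nothing more. Many networks share one spectral density, so a rule is needed to choose among them. Two rules are natural: prefer the fewest states, or prefer the fewest links.

The first rule was studied by Hayden, Yuan and Gon\c{c}alves \cite{hyg}, using the dynamical structure function of \cite{gw}. They showed that a minimum-phase network of minimal order is determined by its spectral density. Without the phase condition, the networks of minimal order are controlled by one Algebraic Riccati Equation (ARE), whose dimension is at most the number of latent states. They note that minimal order is difficult to enforce in estimation, and they leave the non-minimal solutions aside. Uniqueness results for stable feedback loops go back to Anderson and Gevers \cite{ag} and have been extended to general networks in \cite{wvd}. Wiener filtering recovers part of the topology without reference to order \cite{ms}.

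The second rule underlies sparse estimation methods such as \cite{cp}, and is analysed in \cite{hcgt} for networks with known inputs. In the static Gaussian case, graphs with equal distributions are related by rotations \cite{gykz}, and finding a smallest Bayesian network is NP-hard \cite{chm}. Recent work treats network identifiability \cite{hma} and realization under connectivity constraints \cite{dl} by polynomial elimination, and shows that minimal positive realization is complete for the existential theory of the reals \cite{liu}. The hardness results just mentioned concern problems with finitely many real unknowns. Such problems may be expensive, but they are decidable \cite{tarski}.

Here we ask how far the theory of \cite{hyg} extends once order may be traded for links. The trade is real: Section \ref{ssec:small} gives a five-node network in which one extra state saves a link. One might hope that a larger Riccati equation, or some other finite computation, would find all such savings. We prove that none can.

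There are three contributions. First, we construct for any integer polynomial $f$ a feedback-free network with one latent state, which is the unique sparsest explanation of its spectral density if $f$ has no integer zero, and has a strictly sparser explanation otherwise. The competitors may have any topology and any order, and every state that receives noise in the given network is measured. Second, we deduce that sparsest reconstruction is undecidable for a fixed number of manifest variables, and that no computable bound on the order suffices. Third, we locate the boundary: for feedback-free networks the latent state cannot be removed, whereas the sparser networks can have stable links and, after a suitable common filtering of the noise, minimal order.

The arithmetic input is due to Denef \cite{denef}, who used an elliptic curve to represent integers by real rational functions; see \cite{mbs} for subrings of function fields. Expressing arithmetic by configurations of vectors is an idea of von Staudt, developed by Mn\"ev \cite{mnev}. What is added here is a way to impose such equations through the \emph{total number of links} alone, and to realize their solutions by stable systems with stable links.

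Section \ref{sec:pre} collects background and Section \ref{sec:main} contains the main results. Examples follow in Section \ref{sec:ex}, Section \ref{sec:col} treats filtered noise and Section \ref{sec:conc} concludes. Two proofs are placed in the Appendices.

\subsection*{Notation}
We write $A(i,j)$, $A(i,:)$ and $A(:,j)$ for an entry, a row and a column of $A$, and $e_i$ for a unit vector. Rational functions have real coefficients, and $G^*(s):=G(-s)^T$. Rows $\rho,\rho'$ are \emph{orthogonal} if $\rho\rho'^*=0$. A matrix is \emph{stable} if it is proper and has no pole with $\mathrm{Re}(s)\ge0$. It is \emph{inner} if it is square, stable and satisfies $GG^*=I$. Degree means McMillan degree. The \emph{gain} of a strictly-proper $q$ is $\gamma(q):=\lim_{s\to\infty}sq(s)$. Throughout,
\[
\lambda:=\frac{1}{s+1}.
\]

\section{Preliminaries}\label{sec:pre}

\subsection{Networks and Links}

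Following \cite{gw,hyg}, consider a system with $p$ manifest states $y$, also called nodes, and $l$ latent states $z$:
\begin{equation}\label{eq:sys}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}y\\z\end{bmatrix}
+\begin{bmatrix}B_1\\B_2\end{bmatrix}u .
\end{equation}
Denote the two matrices by $A$ and $B$, and put
\begin{align*}
W&:=A_{11}+A_{12}(sI-A_{22})^{-1}A_{21},\\
V&:=B_1+A_{12}(sI-A_{22})^{-1}B_2 .
\end{align*}
With $W_D$ the diagonal part of $W$, the Dynamical Structure Function (DSF) is the pair
\[
Q:=(sI-W_D)^{-1}(W-W_D),\quad P:=(sI-W_D)^{-1}V .
\]
Both are strictly proper, $Q$ has zero diagonal, and the transfer function from $u$ to $y$ is $G=(I-Q)^{-1}P$. For $i\neq j$ we have $\gamma(Q(i,j))=A(i,j)$.

\begin{assumption}\label{as:1}
The matrix $A$ is Hurwitz and $u$ is white noise of unit covariance.
\end{assumption}
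\begin{assumption}\label{as:2}
$P$ is a nonsingular diagonal $p\times p$ matrix.
\end{assumption}

\begin{definition}[Network]
A network is a system \eqref{eq:sys}, of any order, under Assumptions \ref{as:1} and \ref{as:2}. Its spectral density is $\Phi=GG^*$. It has a \emph{link} $j\to i$ if $Q(i,j)\ne0$, and $|Q|$ is the number of links.
\end{definition}

This is the model of \cite{hyg} with one assumption removed. There, a network must also be \emph{globally minimal}: its order is the least degree of any spectral factor of $\Phi$. A network is \emph{minimum phase} if $G$ has full rank for $\mathrm{Re}(s)>0$.

A link could vanish because several latent paths cancel. To show that our results do not rest on this, we use a second count. An ordered pair of distinct nodes $(j,i)$ is a \emph{route} if the graph of $A$ has a path from $j$ to $i$ whose intermediate vertices, if any, are latent. Every link is a route.

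\subsection{Spectral Factors}

\begin{lemma}\label{lem:basic}
A network with $l$ latent states has the following properties.
\begin{enumerate}
\item[(a)] $(I-Q)\Phi(I-Q)^*=PP^*$ is diagonal.
\item[(b)] If $-s^2\Phi\to\Sigma$ as $s\to\infty$, and $M:=\gamma(Q)$, then $\Sigma$ is diagonal and
\[
-s^2\Phi=\Sigma+(M\Sigma-\Sigma M^T)s^{-1}+O(s^{-2}).
\]
\item[(c)] A ratio of two constant linear combinations of the entries of one row of $I-Q$ has degree at most $l+1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) follows from $G=(I-Q)^{-1}P$. By (a), $-s^2PP^*\to\Sigma$. Its entries are even in $s$, so it equals $\Sigma+O(s^{-2})$. Inserting $(I-Q)^{-1}=I+M/s+O(s^{-2})$ gives (b). Row $i$ of $I-Q$ is proportional to $\det(sI-A_{22})\,(se_i^T-W(i,:))$, whose entries are polynomials of degree at most $l+1$. This gives (c).
\end{IEEEproof}

\begin{lemma}\label{lem:real}
Every stable $G$ with $\gamma(G)=I$ has a minimal realization that is a network with $B_1=I$ and $B_2=0$. Its matrix $I-Q$ is obtained by dividing each row of $G^{-1}$ by its diagonal entry.
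\end{lemma}

\begin{IEEEproof}
A minimal realization $(A,B,C)$ has $A$ Hurwitz and $CB=I$. Use the columns of $B$ and a basis of $\ker C$ as state basis. Then $C=[I\ \ 0]$, $B=C^T$ and $V=I$, so $P$ is diagonal. Finally, $G^{-1}=P^{-1}(I-Q)$.
\end{IEEEproof}

\subsection{Integers as Gains}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form.

\begin{theorem}[see \cite{davis}]\label{th:dprm}
Every recursively enumerable set $S\subseteq\ZZ$ is the set of first coordinates of the integer zeros of some polynomial with integer coefficients.
\end{theorem}

The next lemma is Denef's \cite{denef}, written in coordinates suited to strictly-proper functions. Appendix \ref{app:denef} gives a proof.

\begin{lemma}\label{lem:denef}
For each $n\in\ZZ$ the equation
\begin{equation}\label{eq:curve}
(1-\lambda^2)\eta^2=\lambda(\xi-\xi^3)
\end{equation}
has exactly one strictly-proper solution $(\xi,\eta)$ with $\gamma(\eta)=n$, and this $\xi$ has degree $n^2$. There are no other strictly-proper solutions.
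\end{lemma}

Fix $k,d\geq1$ and $f\in\ZZ[n_1,\dots,n_k]$ of degree at most $d$. Consider the following equations in strictly-proper unknowns $\xi_0,\dots,\xi_k$, $\eta_0,\dots,\eta_k$ and $\zeta$:
\begin{equation}\label{eq:dioph}
\begin{aligned}
&\xi_0=\lambda,\qquad \eta_0=-3\eta_1,\\
&(1-\xi_0^2)\eta_i^2=\xi_0(\xi_i-\xi_i^3),\qquad i=1,\dots,k,\\
&\xi_0^d\,f(\eta_1/\xi_0,\dots,\eta_k/\xi_0)=\xi_0^d\,\zeta .
\end{aligned}
\end{equation}
The last equation says that $f(\eta_1/\lambda,\dots,\eta_k/\lambda)$ vanishes at $s=\infty$. By Lemma \ref{lem:denef}, the solutions of \eqref{eq:dioph} therefore correspond one-to-one to the integer zeros $n$ of $f$, through $n_i=\gamma(\eta_i)$.

Apart from $\xi_0=\lambda$, these are polynomial equations with integer coefficients and no constant term. Introduce one unknown for each monomial of degree $1,\dots,d+3$ in the unknowns of \eqref{eq:dioph}. Call them $x_1,\dots,x_m$, with $x_1=\xi_0$ and $x_2=\eta_0$. Then \eqref{eq:dioph} is equivalent to
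\begin{equation}\label{eq:normal}
x_1=\lambda,\qquad Hx=0,\qquad x_ax_b=x_c\ \text{ for }(a,b,c)\in\Pi ,
\end{equation}
again in strictly-proper unknowns. The integer matrix $H$ has $k+2$ rows, and $\Pi$ lists one factorization of each monomial of degree at least two. It is convenient to put $x_0:=1$ and to include in $\Pi$ the trivial triples $(0,b,b)$ for $b=1,\dots,m$. Only $H$ depends on the coefficients of $f$.

\section{Main Results}\label{sec:main}

Given a network with DSF $(Q^0,P^0)$ and spectral density $\Phi^0$, we ask whether a network with fewer links has the same spectral density. Section \ref{ssec:none} answers this for feedback-free networks without latent states. The rest of the section shows that one latent state makes the question undecidable. We express \eqref{eq:normal} by orthogonal rows under linear constraints (Section \ref{ssec:orth}), arrange for the resulting links to be stable (Section \ref{ssec:tests}), and build a network in which each violated constraint costs many links (Section \ref{ssec:net}). The conclusions are drawn in Section \ref{ssec:one}.

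\subsection{No Latent States}\label{ssec:none}

\begin{theorem}\label{th:none}
Suppose a network has no latent states and no two of its nodes are linked in both directions. Then every network with the same spectral density has at least as many links.
\end{theorem}

\begin{IEEEproof}
Here $B$ is diagonal and nonsingular, and $\Sigma=B^2$. Each link $j\to i$ has nonzero gain and no reverse link, so entry $(i,j)$ of $M\Sigma-\Sigma M^T$ is nonzero. By Lemma \ref{lem:basic}(b), this matrix is determined by the spectral density. Any competing network therefore links $i$ and $j$ in at least one direction.
\end{IEEEproof}

\subsection{Equations as Orthogonality}\label{ssec:orth}

Let $\beta$ be a new symbol. Let $\cD$ consist of the pair $\{0,\beta\}$ and all pairs $\{\pi,\pi'\}$ of distinct elements of $\Pi$. Define the index sets
\[
\cJ:=\{0,1,\dots,m\}\cup\{\beta\}\cup\Pi\cup\cD,\qquad
\cM:=\{0,\beta\}\cup\Pi .
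\]
For each $i\in\cM$ we consider a row $\rho_i$ of rational functions, indexed by $\cJ$. Row $0$ will hold the unknowns, row $\pi$ will perform one multiplication and row $\beta$ will distribute copies of the unknowns. The columns in $\cD$ will absorb unwanted inner products. Impose the following constraints, for every $\pi=(a,b,c)\in\Pi$:
\begin{enumerate}
\item[C1)] $\rho_0(1)=\lambda\rho_0(0)$.
\item[C2)] $H[\rho_0(1),\dots,\rho_0(m)]^T=0$, $\rho_0(\beta)=0$ and $\rho_0(\pi)=\rho_0(c)$.
\item[C3)] $\rho_\beta(j)=0$ for $j=0,\dots,m$, and $\rho_\beta(\pi)=\rho_\beta((0,b,b))$.
\item[C4)] $\rho_\pi(\beta)=\rho_\pi(a)$, and $\rho_\pi(j)=0$ for $j\notin\{\pi,\beta,a\}\cup\cD$.
\item[C5)] $\rho_i(\sigma)=0$ whenever $i\in\cM$, $\sigma\in\cD$ and $i\notin\sigma$.
\end{enumerate}
Each scalar constraint has the form $\rho_it=0$. For C1 we have $t=e_1-\lambda e_0$. For all the others, $t$ is an integer vector with $t(i)=0$.

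\begin{lemma}\label{lem:orth}
(a) Suppose the rows $\rho_i$, $i\in\cM$, are mutually orthogonal and satisfy $\rho_i(\infty)=e_i^T$ and C1--C5. Then $x_j:=\rho_0(j)/\rho_0(0)$ is a solution of \eqref{eq:normal}.

(b) Every solution of \eqref{eq:normal} arises in this way from the rows $\rho_i=\Theta_0(i,:)$ of an inner matrix $\Theta_0$ with $\Theta_0(\infty)=I$.
\end{lemma}

\begin{IEEEproof}
(a) The constraints are unaffected by scaling a row, so assume $\rho_i(i)=1$. The functions $x_1,\dots,x_m$ are strictly proper, with $x_1=\lambda$ and $Hx=0$. For $\pi=(a,b,c)$ write $\rho_\pi(\beta)=\rho_\pi(a)=-\mu_\pi^*$. No column in $\cD$ contributes to the following two products, and
\begin{equation}\label{eq:prod}
\rho_\beta\rho_\pi^*=\rho_\beta(\pi)-\mu_\pi,\qquad
\rho_0\rho_\pi^*=x_c-x_a\mu_\pi .
\end{equation}
Both vanish. For the triple $(0,b,b)$, the second gives $\mu_{(0,b,b)}=x_b$. The first, with C3, then gives $\mu_\pi=x_b$ for every $\pi=(a,b,c)$. Hence $x_c=x_ax_b$.

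(b) Given a solution, put $\rho_i(i)=1$, $\rho_0(j)=x_j$, $\rho_0(\pi)=x_c$, $\rho_\beta(\pi)=x_b$ and $\rho_\pi(\beta)=\rho_\pi(a)=-x_b^*$. Set the other entries to zero for the moment. Then C1--C5 hold and the products \eqref{eq:prod} vanish.

The remaining pairs of rows are those in $\cD$. For $\sigma=\{i,i'\}\in\cD$ we have $\rho_i(i')=\rho_{i'}(i)=0$, so $\varepsilon:=\rho_i\rho_{i'}^*$ is $O(s^{-2})$. Now set $\rho_i(\sigma)=\lambda$ and $\rho_{i'}(\sigma)=-(\varepsilon/\lambda)^*$. These entries are strictly proper. They make the pair orthogonal and affect no other pair.

Next, for each $j\in\cJ\setminus\cM$ in turn, define
\[
\rho_j:=e_j^T-\sum_i\frac{e_j^T\rho_i^*}{\rho_i\rho_i^*}\,\rho_i ,
\]
where the sum runs over the rows already constructed. The coefficients vanish at infinity. We obtain orthogonal rows with $\rho_j(\infty)=e_j^T$ for all $j\in\cJ$.

Finally, scale $\rho_j$ to a polynomial row $\psi_j$ whose entries have no common zero and whose $j$th entry is monic. That entry has strictly the largest degree. The even polynomial $\psi_j\psi_j^*$ is positive on the imaginary axis, so it equals $h_jh_j^*$ for a monic Hurwitz polynomial $h_j$ of the same degree as $\psi_j(j)$. The rows $\psi_j/h_j$ form the required $\Theta_0$.
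\end{IEEEproof}

\subsection{Stable Links}\label{ssec:tests}

By Lemma \ref{lem:real}, links are obtained by dividing rows by their diagonal entries. The diagonal entries of $\Theta_0$ may vanish in the right half-plane. We avoid this by replacing every index with three nodes.

The \emph{core nodes} are the elements of $\cJ\times\{1,2,3\}$, and $r:=3|\cJ|$ is their number. Let $E$ be the $r\times|\cJ|$ matrix whose column $j$ is the indicator of the group $\{j\}\times\{1,2,3\}$. A \emph{test} is a pair $(\nu,t)$ of a core node and a column vector. An $r\times r$ matrix $R$ \emph{passes} it if $R(\nu,:)t=0$.

For each $i\in\cM$ and $\nu=(i,1)$, list the following vectors:
\begin{itemize}
\item $Et$, for each constraint $\rho_it=0$ in C1--C5;
\item $e_{(j,1)}-e_{(j,2)}$ and $e_{(j,1)}-e_{(j,3)}$, for each $j\ne i$;
\item the zero vector.
\end{itemize}
Let $v_i$ have entries $(0,1,-1)$ on group $i$ and $(2,-1,-1)$ on every other group. Choose an integer $\Lambda$ that exceeds the modulus at $s=\infty$ of every entry of every listed vector. The tests at $\nu$ are the listed vectors, each increased by $\Lambda v_i$. Let $\tau$ be the total number of tests, and call the test derived from C1 the \emph{anchor}. By construction:
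\begin{enumerate}
\item[T1)] For each test $(\nu,t)$, the integer vector $t(\infty)$ is zero at $\nu$ and nowhere else.
\item[T2)] The anchor has $t=t(\infty)-\lambda Ee_0$, and every other test is constant. Thus $R=I$ fails the anchor and no other test.
\end{enumerate}

\begin{lemma}\label{lem:tests}
(a) Suppose $R$ has orthogonal rows, satisfies $R(\infty)=I$ and passes all tests. Then the rows $\rho_i:=R((i,1),:)E$ satisfy the hypotheses of Lemma \ref{lem:orth}(a). The resulting solution of \eqref{eq:normal} has
\begin{equation}\label{eq:gain}
\gamma(x_2)=3\gamma\big(R((0,1),(2,1))\big).
\end{equation}

(b) Every solution of \eqref{eq:normal} arises in this way from $R=D^{-1}\Theta$, where $\Theta$ is inner, $\Theta(\infty)=I$, $D$ is the diagonal part of $\Theta$ and $D^{-1}$ is stable. Moreover, $\Theta v=v$ whenever $E^Tv=0$.
\end{lemma}

\begin{IEEEproof}
(a) Row $(i,1)$ of $R$ annihilates $\Lambda v_i$, and hence every listed vector. So $\rho_i$ satisfies its constraints, and the row has equal entries within each group $j\neq i$. Clearly $\rho_i(\infty)=e_i^T$. For $i\ne i'$, on each group at least one of the rows $(i,1)$ and $(i',1)$ has equal entries. Their inner product is therefore $\rho_i\rho_{i'}^*/3$, which must vanish. Equation \eqref{eq:gain} holds because $\rho_0(2)=3R((0,1),(2,1))$ and $\rho_0(0)\to1$.

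(b) Take $\Theta_0$ from Lemma \ref{lem:orth}(b) and set
\[
\Theta:=I+\tfrac13E(\Theta_0-I)E^T .
\]
Since $E^TE=3I$, we have $\Theta E=E\Theta_0$, and $\Theta v=v$ if $E^Tv=0$. Thus $\Theta$ is orthogonally similar to $\diag(\Theta_0,I)$, and so is inner.

For $\nu=(i,1)$ we get $\Theta(\nu,:)E=\Theta_0(i,:)$, so this row annihilates the vectors $Et$. The other listed vectors and $v_i$ lie in $\ker E^T$ and vanish at $\nu$, so it annihilates them too. Hence $R$ passes all tests and yields the given solution.

The diagonal entries of $\Theta$ are $(2+\Theta_0(j,j))/3$. By the maximum principle $|\Theta_0(j,j)|\le1$ for $\mathrm{Re}(s)\ge0$, so these entries have modulus at least $1/3$ there. Therefore $D^{-1}$ is stable.
\end{IEEEproof}

\subsection{The Network}\label{ssec:net}

Number the core nodes $1,\dots,r$, so that $(0,1)$ is node $1$ and $(2,1)$ is node $2$. We add further nodes, called \emph{sources}, each of which drives the core through one column of a matrix $F$. Put
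\[
N:=r^2,\qquad L_1:=N\big(\tau(r-1)+1\big),\qquad g:=2L_1+r .
\]
There are two kinds of source:
\begin{itemize}
\item for each test $(\nu,t)$, there are $N$ \emph{test sources} $w$ with $F(:,w)=\lambda t$;
\item there are $g$ \emph{guards}, labelled $w=1,\dots,g$, with $F(i,w)=\lambda w^{i-1}$.
\end{itemize}
The test sources will reward a competitor for passing tests. The guards will stop it from saving links in any other way.

Let subscripts $C$ and $S$ refer to the core and the sources, and let $F_1$ be the integer matrix $\gamma(F)$. The network is
\begin{equation}\label{eq:net}
\begin{aligned}
\dot y_C&=-y_C+F_1y_S-Ee_0\,z+u_C,\\
\dot y_S&=-y_S+u_S,\\
\dot z&=-z+\textstyle\sum_w y_w ,
\end{aligned}
\end{equation}
where the sum is over the $N$ sources of the anchor. Denote its state matrix by $A^0$. By T2,
\[
Q^0=\begin{bmatrix}0&F\\0&0\end{bmatrix},\qquad P^0=\lambda I,\qquad G^0=\lambda(I+Q^0).
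\]
It has $p=r+N\tau+g$ nodes and $L:=rg+L_1$ links, and its routes coincide with its links. Its graph depends only on $k$ and $d$.

The network is feedback-free, and minimum phase because $\det G^0=\lambda^p$. It is also globally minimal. Indeed, \eqref{eq:net} is controllable and observable, so $G^0$ has degree $p+1$, all at $s=-1$. There $G^{0*}$ is analytic and invertible. Hence $\Phi^0=G^0G^{0*}$ has local degree $p+1$ at $s=-1$, and by symmetry at $s=1$. Every spectral factor $G$ thus has $2\deg G\ge\deg\Phi^0=2(p+1)$.

\begin{lemma}\label{lem:rigid}
Let a network of any order have spectral density $\Phi^0$ and $|Q|\le L$. Then $R:=I-Q_{CC}$ has orthogonal rows, $Q_{SC}=0$ and $Q_{CS}=RF$.
\end{lemma}

\begin{IEEEproof}
We have $-s^2\Phi^0\to I$. By Lemma \ref{lem:basic}(b), the matrix $M=\gamma(Q)$ satisfies
\begin{equation}\label{eq:asym}
M(i,w)-M(w,i)=w^{i-1}>0
\end{equation}
for each core node $i$ and guard $w$. Each of these $rg$ pairs is therefore joined by a link. Select one link per pair. At most $L_1$ links are not selected, and they touch at most $2L_1$ guards. So at least $r\geq2$ guards are touched by selected links only; call them \emph{quiet}. A quiet guard $w$ has no link to or from another source. It is joined to each core node $i$ in exactly one direction, and if this is $w\to i$ the gain is $w^{i-1}$, by \eqref{eq:asym}.

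We next show that no link enters a quiet guard. Put $\Delta:=PP^*/(\lambda\lambda^*)$, which is diagonal with $\Delta(\infty)=I$. The two expressions for $(\Phi^0)^{-1}$ give
\[
(I-Q)^*\Delta^{-1}(I-Q)=(I-Q^0)^*(I-Q^0).
\]
For distinct quiet guards $w,w'$, only core rows contribute to entry $(w,w')$:
\[
\sum_{i=1}^r\frac{Q(i,w)^*Q(i,w')}{\Delta(i,i)}=\lambda\lambda^*\sum_{i=1}^r(ww')^{i-1}.
\]
Multiply by $-s^2$ and let $s\to\infty$. The left side tends to the sum of $(ww')^{i-1}$ over those $i$ that receive links from both $w$ and $w'$. The right side tends to the sum over all $i$. The terms are positive, so $w\to i$ for every $i$. Thus $Q(w,:)=0$ for every quiet guard.

Now let $T:=(I-Q)(I+Q^0)$. Then $TT^*=\Delta$, $T(\infty)=I$ and $I-Q=T(I-Q^0)$. For a quiet guard, row $w$ of $T$ is $e_w^T$. The other rows are orthogonal to it, so column $w$ of $T$ is $e_w$. Column $w$ of $I-Q=T(I-Q^0)$ then gives
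\[
T_{SC}F(:,w)=Q_{SS}(:,w)=0 .
\]
The columns $F(:,w)$ of any $r$ guards form a nonsingular Vandermonde matrix times $\lambda$. Hence $T_{SC}=0$. The off-diagonal block of $TT^*=\Delta$ now reads $T_{CS}T_{SS}^*=0$, and $T_{SS}$ is invertible, so $T_{CS}=0$. The lemma follows from
\[
T_{CC}=R,\qquad T_{SC}=-Q_{SC},\qquad T_{CS}=RF-Q_{CS}.
\]
\end{IEEEproof}

\subsection{One Latent State}\label{ssec:one}

\begin{theorem}\label{th:main}
Let $f\in\ZZ[n_1,\dots,n_k]$, and let \eqref{eq:net} be the network built from $f$, with $L$ links and spectral density $\Phi^0$.
\begin{enumerate}
\item[(i)] Suppose a network with $l$ latent states has spectral density $\Phi^0$, at most $L$ links and $Q\ne Q^0$. Then $f$ has an integer zero $n$ with
\[
A(1,2)=n_1\qquad\text{and}\qquad l\ge\max_in_i^2-1 .
\]
\item[(ii)] For every integer zero $n$ of $f$, there is a network with spectral density $\Phi^0$, with $A(1,2)=n_1$ and with fewer than $L$ routes, hence fewer than $L$ links. It has $B_1=I$, $B_2=0$, and stable $Q$ and $P$.
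\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Apply Lemma \ref{lem:rigid}. Since $\gamma(RF)=F_1$, each guard has $r$ links into the core. By T1, a source of the test $(\nu,t)$ has links to all $r-1$ core nodes other than $\nu$. It has a link to $\nu$ exactly when $R$ fails that test. If $R$ fails $\kappa$ tests, then
\begin{equation}\label{eq:count}
|Q|=L+N(\kappa-1)+|Q_{CC}|+|Q_{SS}| .
\end{equation}
If $\kappa\ge1$, then $|Q|\le L$ forces $Q_{CC}=0$ and $Q_{SS}=0$, so that $Q=Q^0$. Hence $\kappa=0$.

Lemma \ref{lem:tests}(a) now gives a solution of \eqref{eq:normal}, and so an integer zero $n$ of $f$. Since $x_2=-3\eta_1$ and $R(1,2)=-Q(1,2)$, equation \eqref{eq:gain} gives $A(1,2)=n_1$. Each $\xi_i$, $1\le i\le k$, is one of the $x_j$, and is thus a ratio of two sums of entries of the first row of $I-Q$. Lemmas \ref{lem:basic}(c) and \ref{lem:denef} give $n_i^2\le l+1$.

(ii) Take $\Theta$, $D$ and $R$ from Lemma \ref{lem:tests}(b), and let $\delta:=\det\Theta$. The scalar $\delta$ and the adjugate $\delta\Theta^{-1}$ are inner. Hence
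\[
G:=G^0\,\diag(\delta\Theta^{-1},I)
\]
is stable, with $GG^*=\Phi^0$ and $\gamma(G)=I$. Its inverse is
\begin{equation}\label{eq:Ginv}
G^{-1}=(s+1)\begin{bmatrix}\Theta/\delta&-\Theta F/\delta\\0&I\end{bmatrix}.
\end{equation}
By Lemma \ref{lem:real}, $G$ is the transfer function of a network with
\[
Q=\begin{bmatrix}I-R&RF\\0&0\end{bmatrix},\qquad P=\lambda\,\diag(\delta D^{-1},I).
\]
Both are stable, and $A(1,2)=n_1$ by \eqref{eq:gain}. No link enters a source, and no source of a test $(\nu,t)$ has a link to $\nu$. The number of ordered pairs not excluded by these two statements is
\[
r(r-1)+rg+N\tau(r-1)=L-N+r(r-1)<L .
\]
Appendix \ref{app:routes} realizes the same $G$ as a network in which none of the excluded pairs is a route.
\end{IEEEproof}

\begin{corollary}\label{cor:undec}
There is a fixed feedback-free graph with the following property. Consider minimum-phase, globally-minimal networks on this graph, with integer $A^0$, $B_1=I$, $B_2=0$ and one latent state. Given such a network, no algorithm decides whether a network of unrestricted order with fewer links has the same spectral density. Nor does any algorithm decide whether $Q^0$ is the unique sparsest solution. Both statements remain true if only networks with stable $Q$ and $P$ compete, and if routes are counted instead of links.
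\end{corollary}

\begin{IEEEproof}
Apply Theorem \ref{th:dprm} to a recursively enumerable set $S$ that is not recursive, obtaining a polynomial $f$. For $a\in\ZZ$, build \eqref{eq:net} from $f(a,\cdot)$, using the same $k$ and $d$ for all $a$. The graph does not depend on $a$, and $A^0$ is computable from $a$. If $a\in S$, Theorem \ref{th:main}(ii) gives a sparser network in every sense listed. If $a\notin S$, Theorem \ref{th:main}(i) shows that $Q=Q^0$ for every network with spectral density $\Phi^0$ and at most $L$ links, or at most $L$ routes.
\end{IEEEproof}

\begin{corollary}\label{cor:order}
For the networks of Corollary \ref{cor:undec}, no computable function of $A^0$ bounds the least order of a sparser network whenever one exists.
\end{corollary}

\begin{IEEEproof}
Fix $l$. Assumptions \ref{as:1} and \ref{as:2}, the identity $GG^*=\Phi^0$ and the condition $|Q|<L$ form a Boolean combination of polynomial equations and inequalities in $A$ and $B$, with rational coefficients. Its solvability is decidable \cite{tarski}. A computable bound on $l$ would therefore contradict Corollary \ref{cor:undec}.
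\end{IEEEproof}

Combining Theorems \ref{th:dprm} and \ref{th:main} directly gives the following.

\begin{corollary}\label{cor:sets}
For every recursively enumerable $S\subseteq\ZZ$ there is a network \eqref{eq:net} such that the values of $A(1,2)$, over all sparser networks with the same spectral density, form exactly the set $S$.
\end{corollary}

\begin{remark}
For \eqref{eq:net}, the ARE of \cite[Theorem 3]{hyg} is scalar and has two solutions, so at most two matrices $Q$ occur at minimal order. At any bounded order, the possible values of a gain form a finite union of points and intervals. By Corollary \ref{cor:sets}, without a bound they can be the prime numbers.
\end{remark}

\begin{remark}
The proof of Corollary \ref{cor:order} shows that the least number of links is computable at each bounded order. Trying $l=0,1,2,\dots$ finds a sparser network if one exists. The problem is thus exactly as hard as the halting problem.
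\end{remark}

\begin{remark}\label{rem:loop}
In Theorem \ref{th:main}(ii), $A$ is Hurwitz and $Q$ and $P$ are stable, but $(I-Q)^{-1}$ is not: its unstable poles are cancelled by zeros of $P$. The same happens in the two-solution example of \cite{hyg}. It cannot be avoided, for a classical reason (compare \cite{ag}). Suppose $Q$ and $(I-Q)^{-1}$ are stable, so that $T=(I-Q)(I+Q^0)$ and $T^{-1}$ are stable. Write the diagonal matrix $TT^*$ as $\Gamma\Gamma^*$, with $\Gamma$ diagonal, $\Gamma^{\pm1}$ stable and $\Gamma(\infty)=I$. Then $\Gamma^{-1}T$ is inner with a stable inverse, and so equals $I$. Thus $I-Q=\Gamma(I-Q^0)$, and comparing diagonals gives $Q=Q^0$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example with One Extra State}\label{ssec:small}

The saving of links can be seen on five nodes. Let $\dot y_w=-3y_w+u_w$ for $w=3,4,5$, and put $\sigma=y_3+y_4+y_5$. The network
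\begin{align*}
\dot y_1&=-3y_1+4z+u_1, & \dot z&=-3z+\sigma,\\
\dot y_2&=-3y_2+\sigma+u_2
\end{align*}
has six links, from each of $y_3,y_4,y_5$ to both $y_1$ and $y_2$. Multiply the first two columns of its transfer function on the right by the inner matrix
\[
\frac1{s+5}\begin{bmatrix}s-3&4\\4&s+3\end{bmatrix}.
\]
The spectral density is unchanged, and the result is realized by
\begin{align*}
\dot y_1&=-11y_1+4y_2-32z_1+u_1,\\
\dot y_2&=4y_1-5y_2+16z_1+2z_2+\sigma+u_2,\\
\dot z_1&=2y_1-y_2+5z_1,\qquad \dot z_2=-3z_2+\sigma .
\end{align*}
Every eigenvalue is $-3$ or $-5$. This network has one more state but only five links:
\begin{gather*}
Q(1,2)=\frac4{s+3},\qquad Q(2,1)=\frac4{s-3},\\
Q(2,w)=\frac{s^2-25}{(s-3)(s+3)^2},\qquad w=3,4,5 .
\end{gather*}
The three sources play the role of the anchor. Some links are unstable because the nodes have not been tripled.

\subsection{Example with Very High Order}

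Take $f=n_1^2-61n_2^2+1$. The least positive solution of this Pell equation is $(29718,3805)$. By Theorem \ref{th:main}, the corresponding network with one latent state has sparser explanations. Each of them has at least $29718^2-1=883\,159\,523$ latent states.

\section{Filtered Intrinsic Noise}\label{sec:col}

It may seem that the sparser networks could be dismissed for not being globally minimal. Whether they are depends on the colour of the noise. Call a scalar $\phi$ a \emph{filter} if $\phi$ and $1/\phi$ are stable and $\phi(\infty)=1$. Passing every input of \eqref{eq:net} through $\phi$ gives the minimum-phase transfer function $\phi G^0$, with DSF $(Q^0,\phi P^0)$.

\begin{theorem}\label{th:filter}
The polynomial $f$ has an integer zero if and only if, for some filter $\phi$, there is a globally-minimal network with spectral density $\phi\phi^*\Phi^0$ and fewer than $L$ links. In that case $\phi$ can be chosen so that $\phi G^0$ has globally-minimal degree as well.
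\end{theorem}

\begin{IEEEproof}
Suppose such a network exists, with transfer function $G$. Since $-s^2PP^*\to I$, the matrix $J:=\gamma(G)=\gamma(P)$ is diagonal with entries $\pm1$. By Lemma \ref{lem:real}, $GJ/\phi$ defines a network with the same $Q$ and with spectral density $\Phi^0$. Theorem \ref{th:main}(i) gives an integer zero.

Conversely, take $G$ from Theorem \ref{th:main}(ii). Write $G=K/h$ and $G^0=K^0/h$, with $K,K^0$ polynomial and $h$ a monic Hurwitz polynomial. Choose a monic Hurwitz $\tilde h$ of the same degree that has no root in common with the even polynomial $\det(KK^*)$, and let $\phi=h/\tilde h$. The spectral density $\phi\phi^*\Phi^0=KK^*/(\tilde h\tilde h^*)$ has degree $2p\deg\tilde h$. Its factors $\phi G=K/\tilde h$ and $\phi G^0=K^0/\tilde h$ have degree at most $p\deg\tilde h$, so both have globally-minimal degree. Lemma \ref{lem:real} realizes them with the matrices $Q$ and $Q^0$.
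\end{IEEEproof}

For each given filter with rational coefficients, the comparison among globally-minimal networks is decidable. By Theorem \ref{th:filter}, it is undecidable whether $Q^0$ is sparsest among them for every filter.

\section{Discussion and Conclusions}\label{sec:conc}

The assumption of minimal order in \cite{hyg} reduces reconstruction from intrinsic noise to a finite algebraic problem. We have shown that replacing it by a minimal number of links removes computability altogether. This holds with exact data, a fixed number of nodes and a feedback-free generating network with one latent state. For feedback-free networks one latent state is the least possible, and by Remark \ref{rem:loop} the competitors cannot also be required to have $(I-Q)^{-1}$ stable.

These are worst-case statements. The spectral densities are specially constructed, the fixed number of nodes is very large, and nothing is claimed about generic networks or discrete time. The saving in \eqref{eq:count} is a small fraction of the links. It remains open whether some algorithm approximates the least number of links within a constant factor, and whether the problem is decidable for generating networks that have reciprocal links and no latent states.

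\appendices

\section{Proof of Lemma \ref{lem:denef}}\label{app:denef}

\begin{IEEEproof}
Rational functions of $s$ are rational functions of $\lambda$ of the same degree. The strictly-proper ones are those that vanish at $\lambda=0$, and $\gamma(\eta)$ is the value of $\eta/\lambda$ there.

Let $\cE$ be the smooth projective curve $v^2=\lambda-\lambda^3$, regarded as an elliptic curve with origin $O=(0,0)$. The function $\lambda$ has degree two on $\cE$ and vanishes only at $O$, where $v$ is a local parameter. We use the following standard facts \cite[Chapters II, III and VI]{silverman}. A rational map $\cE\to\cE$ is a morphism. If it fixes $O$, then on $\cE\cong\mathbb{C}/\Omega$ it is multiplication by a number $\alpha$ with $\alpha\Omega\subseteq\Omega$, and $\alpha$ is its derivative at $O$. Multiplication $[n]$ by an integer $n\neq0$ is defined over $\mathbb{R}$ and has degree $n^2$. In particular, $(\lambda,v)\mapsto(\lambda,-v)$ is $[-1]$.

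Let $(\xi,\eta)$ be a strictly-proper solution of \eqref{eq:curve}. If $\xi=0$ then $\eta=0$, which is the case $n=0$. Otherwise,
\[
(v\eta/\lambda)^2=(1-\lambda^2)\eta^2/\lambda=\xi-\xi^3
\]
shows that $(\lambda,v)\mapsto(\xi,v\eta/\lambda)$ is a nonconstant map $\cE\to\cE$. It fixes $O$, and its derivative there is the real number $\alpha=\gamma(\eta)$, which is therefore nonzero. Applying $\alpha\Omega\subseteq\Omega$ to a primitive vector of the lattice $\Omega$ shows that a real $\alpha$ is an integer $n$. So the map is $[n]$, and $n$ determines $(\xi,\eta)$.

Conversely, let $n\neq0$. Since $[n]$ commutes with $[-1]$, the functions $\xi:=\lambda\circ[n]$ and $\eta:=\lambda\,(v\circ[n])/v$ are invariant under $v\mapsto-v$. They are thus real rational functions of $\lambda$. They vanish at $\lambda=0$ and satisfy \eqref{eq:curve}, with $\gamma(\eta)=n$. Computing the degree of $\lambda\circ[n]$ on $\cE$ in two ways gives $2\deg\xi=2n^2$.
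\end{IEEEproof}

\section{Proof of the Route Count in Theorem \ref{th:main}}\label{app:routes}

\begin{IEEEproof}
With $G$ as in \eqref{eq:Ginv}, the matrix $W:=sI-G^{-1}$ is proper. Any realization $(A_{22},A_{21},A_{12},A_{11})$ of $W$, together with $B_1=I$ and $B_2=0$, gives a system \eqref{eq:sys} with transfer function $G$ and the same DSF. We choose one in which no route enters a source, and no route leads from a source of a test $(\nu,t)$ to $\nu$. The corresponding entries of $W$ are zero.

Write $W=W_-+W_+$, where $W_-$ is stable and $W_+$ is strictly proper with its poles among the zeros of $\delta$. These lie in the open right half-plane. A zero entry of $W$ is zero in both parts. Realize each entry of $W_-$ minimally, with latent states of its own. This creates routes only where $W$ is nonzero.

Realize $W_+$ minimally as $(\hat A,\hat B,\hat C)$, with further latent states. The source rows of $W_+$ vanish, so by controllability those of $\hat C$ vanish. Hence no route enters a source.

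For each tested node $\nu=(i,1)$, $i\in\cM$, let $\mathcal{O}_\nu$ be the span of the rows $\hat C(\nu,:)\hat A^j$, $j\ge0$. By controllability, the dimension of a sum of such spaces is the degree of the corresponding rows of $W_+$. Row $\nu$ of \eqref{eq:Ginv} is $1/\delta$ times a row analytic in the right half-plane, so $\dim\mathcal{O}_\nu\le\deg\delta$.

Let $U$ have columns $e_{(i,1)}-e_{(i,2)}$, $i\in\cM$, padded with zeros on the sources. These vectors are fixed by $\Theta$. The tested rows of $G^{-1}U$ therefore form the matrix $(s+1)\delta^{-1}I$, whose unstable part has degree $|\cM|\deg\delta$. So the sum of the spaces $\mathcal{O}_\nu$ has at least this dimension, and must be direct.

We may thus choose latent coordinates that include a basis of each $\mathcal{O}_\nu$. The coordinates $z_\nu$ belonging to $\mathcal{O}_\nu$ obey $\dot z_\nu=a_\nu z_\nu+b_\nu y$. Of the states of $W_+$, node $\nu$ reads only $c_\nu z_\nu$, with $(c_\nu,a_\nu)$ observable. If $W(\nu,w)=0$, observability gives $b_\nu(:,w)=0$, and there is no route from $w$ to $\nu$.

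It remains to check that $A$ is Hurwitz. The realization of $W$ is the sum of a stable one and a minimal antistable one, so $(A_{22},A_{21})$ is stabilizable and $(A_{12},A_{22})$ is detectable. As $B=C^T=[I\ \ 0]^T$, the eigenvector test shows that $(A,B)$ is stabilizable and $(C,A)$ is detectable. Any eigenvalue of $A$ with nonnegative real part would then be a pole of $G$, which is stable.
\end{IEEEproof}

\begin{thebibliography}{18}

\bibitem{hyg} D. Hayden, Y. Yuan and J. Gon\c{c}alves, ``Network identifiability from intrinsic noise,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017. arXiv:1310.0375.

\bibitem{gw} J. Gon\c{c}alves and S. Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.

\bibitem{ag} B. D. O. Anderson and M. R. Gevers, ``Identifiability of linear stochastic systems operating under linear feedback,'' \emph{Automatica}, vol. 18, pp. 195--213, 1982.

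\bibitem{wvd} H. H. M. Weerts, P. M. J. Van den Hof and A. G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol. 89, 2018. arXiv:1609.00864.

\bibitem{ms} D. Materassi and M. V. Salapaka, ``On the problem of reconstructing an unknown topology via locality properties of the Wiener filter,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.

\bibitem{cp} A. Chiuso and G. Pillonetto, ``A Bayesian approach to sparse dynamic network identification,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{hcgt} D. Hayden, Y. H. Chang, J. Gon\c{c}alves and C. Tomlin, ``Compressed sensing for network reconstruction,'' arXiv:1411.4095, 2014.

\bibitem{gykz} A. Ghassami, A. Yang, N. Kiyavash and K. Zhang, ``Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs,'' in \emph{Proc. ICML}, 2020. arXiv:1910.12993.

\bibitem{chm} D. M. Chickering, D. Heckerman and C. Meek, ``Large-sample learning of Bayesian networks is NP-hard,'' \emph{J. Mach. Learn. Res.}, vol. 5, 2004.

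\bibitem{hma} A. Hansson, J. V. Galv\~ao da Mata and M. S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{dl} Y. Du and J. S. Li, ``Connectivity-constrained linear system realization: Feasibility and realizable sets,'' arXiv:2611.26811, 2026.

\bibitem{liu} Z. Liu, ``The complexity of minimal positive realization,'' arXiv:2610.27962, 2026.

\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{denef} J. Denef, ``The Diophantine problem for polynomial rings and fields of rational functions,'' \emph{Trans. Amer. Math. Soc.}, vol. 242, pp. 391--399, 1978.

\bibitem{mbs} L. Moret-Bailly and A. Shlapentokh, ``Diophantine undecidability of holomorphy rings of function fields of characteristic 0,'' \emph{Ann. Inst. Fourier}, vol. 59, pp. 2103--2118, 2009.

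\bibitem{mnev} N. E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346. Springer, 1988.

\bibitem{davis} M. Davis, ``Hilbert's tenth problem is unsolvable,'' \emph{Amer. Math. Monthly}, vol. 80, pp. 233--269, 1973.

\bibitem{silverman} J. H. Silverman, \emph{The Arithmetic of Elliptic Curves}, 2nd ed. Springer, 2009.

\end{thebibliography}

\end{document}
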